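# Non-asymptotic error bounds for adaptively scaled MCMC: sampling at the cost of optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed scaling improves Langevin MCMC when the Hessian of the target is nearly constant. We consider sums of analytic self-concordant losses of linear measurements, whose Hessian may be unbounded in every linear coordinate system. We show that such a density can be sampled to high accuracy, from a cold start, by solving a polylogarithmic number of convex programs with the same measurement matrix. The bound contains no condition number and no power of the dimension.

## 1. Introduction

Non-asymptotic bounds for Langevin Markov chain Monte Carlo (MCMC) deteriorate with the condition number $\kappa$ of the target. Zajic [1], motivated by sensors of widely differing accuracy, scaled the underdamped Langevin equation by an observed Fisher matrix and reduced the factor $\kappa^2$ in the bound of [2] to $\kappa$. His result requires a Hessian which is nearly constant over the whole space, and a suitable point at which to evaluate it.

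These requirements can fail badly when the accuracy of a sensor depends on its reading. A photon counter with intensity $s$ and count $\beta$ contributes the loss $s-\beta\log s$, whose curvature ranges over all of $(0,\infty)$. Gamma, Beta and Dirichlet factors behave in the same way. The natural remedy is a state dependent scaling. In continuous time, scaling by the Hessian removes all dependence on conditioning [3]. The implementable versions known to us, however, take a number of steps polynomial in the dimension. Most also need a warm start, which is produced by annealing through $\sqrt d$ or more intermediate densities.

In this work we remove both costs. Our targets are built from $n$ linear measurements of a vector in $\mathbb R^d$. The measurement matrix is arbitrary, and each loss is analytic and self-concordant. We prove that sampling reduces to a polylogarithmic number of separable convex programs with the same matrix. Fast solvers for such programs therefore become fast samplers. Conversely, a sampler for this class solves linear programs, so optimization cannot be avoided.

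The algorithm has two loops. The outer loop conditions on an artificial noisy observation of every measurement. This makes the Hessian nearly constant over the region where the conditional density lives. The location of that region is unknown, and it need not contain the mode. The inner loop finds the region and samples it at the same time. It replaces each loss, on a short interval, by a randomly perturbed quadratic, and then minimizes. At equilibrium this is a Gaussian Gibbs step, and away from equilibrium it is a contraction.

Section 2 gives the assumptions and the algorithm. Section 3 states and proves the bound, with the supporting lemmas at its end.

We close the introduction with related work. For smooth strongly convex potentials, $\widetilde O(\kappa^{2/3}d^{1/3})$ gradients suffice [4], and $d^{o(1)}$ suffice for constant accuracy when $\kappa\le2$ [5]. The limits of constant scalings are studied in [6]. Samplers using barrier geometry include [7, 8, 9]. These cover uniform densities on polytopes, which we do not, and they take polynomially many steps.

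Our outer loop is the log-Laplace proximal sampler of [10], which generalizes [11] and was analyzed there from a warm start. Lemma 2 gives geometric convergence from a cold start. It uses the Bregman transport cost that Ahn and Chewi [12] applied to mirror Langevin, together with an inequality of Cordero-Erausquin [13]. Gaussian data augmentation [14] and sampling by perturbed optimization [15, 16] are established ideas. We have not seen the inner step, or its contraction, elsewhere.

## 2. Background and Algorithm

The density of interest is

$$p^*(x)=\frac1Z e^{-f(x)},\qquad f(x)=\sum_{i=1}^n\phi_i(a_i^Tx),$$

on $\mathcal X=\{x: a_i^Tx\in J_i \text{ for all } i\}$, where each $J_i$ is an open interval. Let $A$ be the matrix with rows $a_i^T$. We make two assumptions.

(A1) The matrix $A$ has rank $d$, and $0<Z<\infty$.

(A2) There is $M\ge1$ such that the following holds for every $i$ and $s\in J_i$. We have $\phi_i''(s)>0$, the real points of the complex disc $|w-s|\le 1/(M\sqrt{\phi_i''(s)})$ lie in $J_i$, and $\phi_i''$ extends holomorphically to this disc with $|\phi_i''(w)|\le4\phi_i''(s)$.

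Assumption (A2) does not involve $A$, and it is unaffected by linear terms or by affine changes of $s$. Examples are:

- quadratics, with $M=1$, so that any Gaussian prior is allowed;
- $-\beta\log s$, with $M=\max(1,2/\sqrt\beta)$;
- $(1+s^2)^{p/2}$ for $p>1$, with $M$ depending only on $p$;
- the robust loss $\sqrt{1+s^2}-\log(1+\sqrt{1+s^2})$, with $M$ an absolute constant.

By Cauchy's estimate, $\bar\phi_i=4M^2\phi_i$ satisfies $|\bar\phi_i'''|\le2(\bar\phi_i'')^{3/2}$. Also $\phi_i''(s)\ge (M\operatorname{dist}(s,\partial J_i))^{-2}$, so $\phi_i$ tends to infinity at any finite endpoint. Thus $\bar\phi_i$ is standard self-concordant.

The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. We write $D_V(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$. An $\eta$-minimizer is a point whose objective value is within $\eta$ of the minimum.

We recall the transport inequality of [13]. If $p\propto e^{-V}$ with $V$ convex and differentiable, then for every probability measure $\nu$ there is a coupling of $y\sim\nu$ and $x\sim p$ with

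$$E\,D_V(y,x)\le \mathrm{KL}(\nu\,\|\,p).\tag{1}$$

Our potentials are finite only on $\mathcal X$. To obtain (1) for them, apply it to the Moreau envelopes $V_j\uparrow V$ and take a weak limit of the couplings. The nonnegative costs $D_{V_j}$ converge locally uniformly on $\mathcal X\times\mathcal X$, and the normalizing constants converge.

**The outer step.** Let $\bar\phi_i^*$ be the convex conjugate of $\bar\phi_i$. For a positive integer $\alpha$, set

$$\psi_i(s)=\log\int e^{\vartheta s-\bar\phi_i^*(\vartheta)}d\vartheta,\qquad \Psi(x)=\alpha\sum_i\psi_i(a_i^Tx).$$

Given $x$, let $\theta_i$ be the sum of $\alpha$ independent draws from the density proportional to $\exp(\vartheta\, a_i^Tx-\bar\phi_i^*(\vartheta))$, independently over $i$. The law $q_x$ of $\theta\in\mathbb R^n$ has density $\exp(\theta^TAx-\Psi(x))$ with respect to a fixed measure. If $x\sim p^*$, the conditional law of $x$ given $\theta$ is $p_\theta\propto e^{-V_\theta}$, where

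$$V_\theta(x)=\sum_i\Phi_i(a_i^Tx),\qquad \Phi_i(s)=\phi_i(s)+\alpha\psi_i(s)-\theta_is.$$

Let $P$ be the ideal kernel which draws $\theta\sim q_x$ and then a point from $p_\theta$. For quadratic and logarithmic losses, $\psi_i$ is a multiple of $\phi_i$ up to affine terms, and $\theta_i$ is an affine image of a Gaussian or Gamma variable.

**The inner step.** Fix a small $\eta>0$ and set

$$K=\sqrt{8\log(1/\eta)},\qquad \alpha=\lceil C_0K^6\rceil,\qquad N=\lceil2\log(1/\eta)\rceil,$$

where $C_0$ is a large absolute constant. Let $\mathcal N_K$ be the standard normal law conditioned on $[-K,K]$.

We describe the construction for one measurement and drop its index. Let $r=(\Phi'')^{-1/2}$. For $z\in J$ and complex $v$ with $|v|\le200K$, put $w=z+r(z)v$ and define $g_z(v)=e^{-h_z(v)}$, where

$$h_z(v)=\Phi(w)-\Phi(z)-\Phi'(z)(w-z)-\frac{v^2}2+\frac{v^2}{200}\Big(\frac{r(z)^2}{r(w)^2}-1\Big)+\log\frac{r(w)}{r(z)}.\tag{2}$$

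At the current value $s=a^Tx$, we proceed as follows.

1. Draw $\xi\sim\mathcal N_K$. Set $z=s+10r(s)\xi$ and $v=(s-z)/r(z)$.
2. Draw independent $\zeta,\zeta'\sim\mathcal N_K$ and accept them with probability $\frac12\operatorname{Re}g_z(v+10\zeta+10\mathrm i\zeta')$. Repeat until acceptance, and set $u=s+10r(z)\zeta$.
3. Draw $\chi\sim\mathcal N_K$ and form the quadratics
$$Q(\sigma)=\Phi'(z)(\sigma-z)+\frac{101(\sigma-z)^2+(\sigma-u)^2}{200\,r(z)^2},\qquad \widetilde Q(\sigma)=Q(\sigma)+\chi\sqrt{Q''}\,\sigma.$$
4. Let $\widetilde\Phi$ be the $C^1$ function on $J$ which equals $\widetilde Q$ on the *window* $|\sigma-z|\le100Kr(z)$ and has second derivative $\Phi''$ outside it.

Doing this independently for all measurements yields the convex program

$$\min_{y\in\mathcal X}\ \sum_i\widetilde\Phi_i(a_i^Ty).\tag{3}$$

Inside the windows its Hessian is $1.02\sum_i\Phi_i''(z_i)a_ia_i^T$. The scaling is thus an observed Fisher matrix evaluated at noisy readings.

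**Algorithm:**

Inputs: Initial point $x^0\in\mathcal X$. Tolerance $\eta$. Number of outer iterations $k$.

1. Set $x=x^0$.
2. Repeat $k$ times:
   - draw $\theta\sim q_x$ and replace $x$ by an $\eta$-minimizer of $V_\theta$;
   - then, $N$ times, draw the program (3) at $x$ and replace $x$ by an $\eta$-minimizer of it.
3. Draw the $\widetilde Q_i$ at $x$ and output the minimizer of $\sum_i\widetilde Q_i(a_i^Ty)$ over $\mathbb R^d$.

We denote the law of the output by $\hat p$. We work with real arithmetic. Evaluations of the one-variable functions above, and draws from the one-dimensional laws, count as scalar operations.

## 3. Theorem Statement and Proof

The initial point enters through a number $\mathcal D\ge1$ such that $E_{y\sim p^*}D_f(y,x^0)\le\mathcal D$. This expectation is finite for every $x^0\in\mathcal X$. If $V$ is $f$ or $V_\theta$, with minimizer $\hat x$, then integration by parts along rays from $\hat x$ gives

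$$E\langle\nabla V(y),y-\hat x\rangle=d\qquad\text{for } y \text{ with density proportional to } e^{-V}.\tag{4}$$

By convexity, one may therefore take $\mathcal D=d$ when $x^0$ minimizes $f$.

**Theorem 1.** Assume (A1) and (A2). Let $0<\varepsilon\le1/2$ and $\ell=\log(2nM\mathcal D/\varepsilon)$. There are choices $\eta=e^{-O(\ell)}$ and $k=O(M^2\ell^4)$ for which

$$\mathrm{TV}(\hat p,p^*)\le\varepsilon.$$

The algorithm then computes $\eta$-minimizers of $O(M^2\ell^5)$ convex programs and solves one weighted least squares problem. Given the values $a_i^Tx$, setting these problems up takes $O(nM^2\ell^7)$ scalar operations in expectation.

**Remark:** To obtain a running time, one inserts a solver. Programs of the form (3) can be solved to high accuracy in the current matrix multiplication time [17]. They can be solved in time $n^{1+o(1)}$ when the measurements are the edge values of a flow with prescribed demands [18]. Both results assume suitably bounded data and access to barriers for the scalar losses. Whenever those hypotheses hold for our programs, sampling has the same cost up to the factor $M^2\operatorname{poly}(\ell)$ and the rounding of the final linear solve.

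In the other direction, take $p^*\propto e^{-b^Tx/t}\prod_i(a_i^Tx-c_i)$ on a polytope, so that $M=2$. Integration by parts about an optimal vertex gives $E\,b^Tx\le\min b^Tx+(n+d)t$. Sampling this class is therefore at least as hard as linear programming.

**Proof:** Take $\eta=e^{-C_1\ell}$ with $C_1$ a large constant. Then $\alpha=O(\ell^3)$ and $N=O(\ell)$. The lemmas we use are proved at the end of the section.

We first treat the ideal chain. By Lemma 1, $\nabla^2f\succeq\rho\nabla^2\Psi$ with $\rho=c/(\alpha M^2)\le1$. In particular, $E_{y\sim p^*}D_\Psi(y,x^0)\le\mathcal D/\rho$. Iterating Lemma 2 gives

$$\mathrm{KL}(\delta_{x^0}P^k\,\|\,p^*)\le(1+\rho)^{-(k-1)}\,\mathcal D/\rho.$$

Choose

$$k=1+\Big\lceil\frac2\rho\log\frac{2\mathcal D}{\rho\varepsilon^2}\Big\rceil=O(M^2\ell^4).$$

Pinsker's inequality then gives $\mathrm{TV}(\delta_{x^0}P^k,p^*)\le\varepsilon/2$.

We next treat one inner loop, conditionally on $\theta$ and on the past. Put

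$$S(x,y)=\langle\nabla V_\theta(x)-\nabla V_\theta(y),x-y\rangle.$$

Let $x_0$ be the $\eta$-minimizer of $V_\theta$, and let $x_1,\dots,x_N$ be the subsequent iterates. For comparison, draw $y_0\sim p_\theta$. Let $y_{j+1}$ be the exact minimizer of the program drawn at $y_j$, using the same random inputs as the program drawn at $x_j$, in the sense of Lemma 3(b).

By Lemma 4(a) and induction, the law of $y_j$ is within $Cjn\eta$ of $p_\theta$ in total variation. Hence, except with probability $CN^2n\eta$, every step of the comparison chain satisfies the bound (9) of that lemma. On this event, Lemma 5 gives

$$S(x_{j+1},y_{j+1})\le\tfrac13S(x_j,y_j)+Cn\eta.$$

By (4), Markov's inequality and Lemma 5(b), we have $S(x_0,y_0)\le 6d/\eta+Cn\eta$ except with probability $\eta$. Since $3^{-N}\le\eta^2$ and $d\le n$,

$$S(x_N,y_N)\le Cn\eta\qquad\text{except with probability } CN^2n\eta.\tag{5}$$

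It remains to combine the two loops. We have $\mathrm{KL}(q_x\|q_y)=D_\Psi(y,x)\le S(x,y)$. By (5) and Pinsker's inequality, the next $\theta$ drawn by the algorithm has a conditional law within $CN^2\sqrt{n\eta}$ of that in the ideal chain. The last $\theta$ can therefore be coupled to its ideal counterpart with failure probability at most $CkN^2\sqrt{n\eta}$.

Given the last $\theta$, (5) and Lemma 4(b) allow the final quadratics drawn at $x_N$ to be coupled with those drawn at $y_N$. The failure probability is at most $C(N^2+nK)\sqrt{n\eta}$. By Lemma 4(a), the minimizer of the latter has a law within $CNn\eta$ of $p_\theta$. Altogether,

$$\mathrm{TV}(\hat p,\delta_{x^0}P^k)\le C(kN^2+nK)\sqrt{n\eta},$$

which is at most $\varepsilon/2$ when $C_1$ is large. There are $k(N+1)$ programs and, in expectation, $O(nk(\alpha+N))$ scalar operations. ∎

We now prove the lemmas. Throughout, $K\ge10$ and $n\eta$ is small.

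**Lemma 1.** We have $c\psi_i''\le M^2\phi_i''\le C\psi_i''$ on $J_i$. Moreover, there is $\delta\le C/\sqrt\alpha$ with the following property. For $s\in J$, the real points of the disc $|w-s|\le r(s)/\delta$ lie in $J$, the function $\Phi''$ is holomorphic on this disc, and

$$|r(s)^2\Phi''(w)-1|\le\frac{\delta|w-s|}{2r(s)}.\tag{6}$$

In particular, $r$ is holomorphic on the disc, and $|r'|\le\delta$ on $J$.

**Proof:** We use two facts from [19]. The conjugate of a nondegenerate standard self-concordant function is standard self-concordant. If such a function $H$ has $H(0)=H'(0)=0$ and $H''(0)=1$, then

$$|t|-\log(1+|t|)\le H(t)\le-|t|-\log(1-|t|),$$

the upper bound holding for $|t|<1$.

Fix $s$, put $\lambda=\bar\phi''(s)^{1/2}$, and substitute $\vartheta=\bar\phi'(s)+\lambda t$ in the integral defining $\psi(s)$. The integrand becomes proportional to $e^{-H(t)}$ for such an $H$. The corresponding law of $t$ has density at most $C$ and satisfies $Ee^{|t|/2}\le C$. Its variance thus lies in $[c,C]$. Since $\psi''(s)=\lambda^2\operatorname{Var}t$, the first claim follows.

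For complex $|w|\le c/\lambda$ we have $|Ee^{w\lambda t}-1|\le1/2$, and

$$\psi(s+w)=\psi(s)+w\bar\phi'(s)+\log Ee^{w\lambda t}.$$

Cauchy's estimate gives $|\psi''(s+w)|\le C\psi''(s)$ on a disc of half that radius. Together with (A2), this gives $|\Phi''|\le C\Phi''(s)$ on a disc about $s$ of radius $c\,\psi''(s)^{-1/2}\ge c\sqrt\alpha\,r(s)$. The Schwarz lemma yields (6). ∎

Taking $C_0$ large makes $\delta K^3$ smaller than any prescribed absolute constant. We use this without further comment. One consequence of (6) and convexity is that, for $\Delta\le1$,

$$D_\Phi(t,s)\le\Delta\quad\Longrightarrow\quad|t-s|\le2\sqrt\Delta\,r(s).\tag{7}$$

**Lemma 2.** Let $\mathcal W(\nu)$ be the infimum of $E\,D_\Psi(y,x)$ over couplings of $y\sim p^*$ and $x\sim\nu$. If $\nabla^2f\succeq\rho\nabla^2\Psi$, then

$$(1+\rho)\,\mathcal W(\nu P)+\mathrm{KL}(\nu P\,\|\,p^*)\le\mathcal W(\nu).$$

**Proof:** Take any such coupling and draw $\theta\sim q_x$. Let $\Gamma$ be the law of $(y,\theta)$, and let $\Gamma^*$ be the law this pair would have if $\theta$ were drawn from $q_y$. By convexity of relative entropy,

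$$\mathrm{KL}(\Gamma\|\Gamma^*)\le E\,\mathrm{KL}(q_x\|q_y)=E\,D_\Psi(y,x).$$

Now condition on $\theta$ instead. Let $\Gamma_\theta$ be the conditional law of $y$, and write $\nu q$ and $p^*q$ for the two laws of $\theta$. The chain rule gives

$$\mathrm{KL}(\Gamma\|\Gamma^*)=\mathrm{KL}(\nu q\|p^*q)+E\,\mathrm{KL}(\Gamma_\theta\|p_\theta).$$

By data processing, the first term is at least $\mathrm{KL}(\nu P\|p^*)$. By (1), given $\theta$ we can couple $y$ with $x^+\sim p_\theta$ so that the second term is at least $E\,D_{V_\theta}(y,x^+)$. Unconditionally, $y\sim p^*$ and $x^+\sim\nu P$. Finally, $D_{V_\theta}=D_f+D_\Psi\ge(1+\rho)D_\Psi$. ∎

**Lemma 3.** The inner step is well defined and has the following properties.

(a) Given $s$, the pair $(z,u)$ is supported on

$$|z-s|\le10Kr(s),\qquad|u-s|\le10Kr(z).\tag{8}$$

Its density there is $(1+O(\eta))\,\pi(z,u)\,e^{\Phi(s)-Q(s)}$, where $\pi$ does not depend on $s$. With probability $1-O(\eta)$, (8) holds with $K/2$ in place of $K$.

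(b) The step can be generated from random inputs whose law does not depend on $s$, so that the following holds for every value of the inputs. The function $G(\sigma;s)=\widetilde\Phi'(\sigma)-\Phi'(\sigma)$ is nondecreasing in $\sigma$, and it has the sign of $\sigma-s$ when $|\sigma-s|\ge120Kr(s)$. For all $\sigma,s,t\in J$,

$$|G(\sigma;s)|\le\frac{4K}{r(s)},\qquad|G(\sigma;s)-G(\sigma;t)|\le\frac1{40}|\Phi'(s)-\Phi'(t)|.$$

**Proof:** Define $e_z(v)=r(z)\big(\Phi'(z+r(z)v)-\Phi'(z)\big)-v$. For real $z_0$, (6) shows that $h_z(v)$ and $e_z(v)$ are holomorphic and $O(\delta K^3)$ on the polydisc $|z-z_0|\le r(z_0)$, $|v|\le200K$. By Cauchy's estimate, their derivatives $\partial_v$ and $r(z)\partial_z$ are also $O(\delta K^3)$ for real $z$ and $|v|\le100K$.

In step 1 we have $r(z)/r(s)=1+O(\delta K)$, so $|v|\le11K$. The acceptance probability in step 2 therefore lies in $[1/4,3/4]$.

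(a) Put $W_z(t)=E\operatorname{Re}g_z(t+10\mathrm i\zeta')$ with $\zeta'\sim\mathcal N_K$. Relative to $\mathcal N_K$, the accepted $\zeta$ has density

$$\frac{W_z(v+10\zeta)}{E\operatorname{Re}g_z(v+10\zeta_1+10\mathrm i\zeta_2)},\qquad\zeta_1,\zeta_2\sim\mathcal N_K\text{ independent}.$$

Conditionally on $\zeta_1^2+\zeta_2^2\le K^2$, the law of $\zeta_1+\mathrm i\zeta_2$ is rotation invariant. This event has probability $1-O(\eta)$. By the mean value property, the denominator is $(1+O(\eta))g_z(v)$. The numerator equals $W_z((u-z)/r(z))$, which does not involve $s$.

Up to a function of $(z,u)$ and a factor $1+O(\eta)$, the density of $(z,u)$ is therefore

$$\frac1{r(s)}\exp\Big(-\frac{(z-s)^2}{200\,r(s)^2}-\frac{(u-s)^2}{200\,r(z)^2}+h_z(v)\Big).$$

By (2), this equals $e^{\Phi(s)-Q(s)}e^{-\Phi(z)}/r(z)$. The last claim of (a) is the Gaussian tail bound, since $e^{-K^2/8}=\eta$.

(b) Use as inputs $\xi$, $\chi$ and a uniform variable, and obtain $\zeta$ from the last by inverting its distribution function. With the inputs fixed,

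$$\partial_sz=1+O(\delta K),\qquad\partial_sv=O(\delta K)/r(s).$$

The density $\mu_s$ of $\zeta$ is within a constant factor of that of $\mathcal N_K$, and $\partial_s\log\mu_s=O(\delta K^3)/r(s)$. Differentiating the quantile gives

$$\partial_s\zeta=-\frac1{\mu_s(\zeta)}\int_{-K}^\zeta\partial_s\mu_s=\frac1{\mu_s(\zeta)}\int_\zeta^K\partial_s\mu_s.$$

Use the first expression for $\zeta\le0$ and the second for $\zeta>0$. Since the Gaussian Mills ratio is bounded on $[0,\infty)$, we get $\partial_s\zeta=O(\delta K^3)/r(s)$.

Let $\bar v$ be $(\sigma-z)/r(z)$ clipped to $[-100K,100K]$. Steps 3 and 4 give

$$r(z)\,G(\sigma;s)=\frac{\bar v}{50}+b-e_z(\bar v),\qquad b=\sqrt{1.02}\,\chi-\frac{v+10\zeta}{100}.$$

The right side increases with $\bar v$. We have $|b|\le1.22K$, while $\bar v/50=\pm2K$ at the ends of the window. The window lies within $120Kr(s)$ of $s$. This proves the claims on monotonicity, sign and size.

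Finally, $|\partial_s\bar v|\le(1+O(\delta K))/r(s)$ almost everywhere, and $\partial_sb=O(\delta K^3)/r(s)$. Hence

$$|\partial_sG(\sigma;s)|\le\Big(\frac1{50}+O(\delta K^3)\Big)\frac1{r(s)^2}\le\frac1{40}\Phi''(s),$$

and we integrate in $s$.

By the sign property, $\widetilde\Phi-\Phi$ is bounded below. Thus (3), like $V_\theta$, has a unique minimizer. ∎

**Lemma 4.** (a) Let $y\sim p_\theta$ and draw the inner step at $y$. Let $y^+$ minimize (3), and let $y^Q$ minimize $\sum_i\widetilde Q_i(a_i^T\,\cdot\,)$. Both have laws within $Cn\eta$ of $p_\theta$ in total variation. Except with probability $Cn\eta$,

$$|a_i^T(y^+-y)|\le100K\,r_i(a_i^Ty)\quad\text{for all } i.\tag{9}$$

(b) If $S(x,y)\le\Delta\le1$, the laws of $(\widetilde Q_i)_{i\le n}$ drawn at $x$ and at $y$ are within $Cn(K\sqrt\Delta+\eta)$ in total variation.

**Proof:** (a) Condition on all the pairs $(z_i,u_i)$. Let $\gamma$ be the Gaussian law on $\mathbb R^d$ with density proportional to $\exp(-\sum_iQ_i(a_i^Tx))$. Let $B$ be the set of $x\in\mathcal X$ all of whose measurements satisfy (8), and define $B'$ in the same way with $K/2$.

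By Lemma 3(a), the conditional density of $y$ is within a factor $1+O(n\eta)$ of that of $\gamma(\cdot\mid B)$. Also $y\in B'$ except with probability $O(n\eta)$. Thus $\lambda=\gamma(B\setminus B')/\gamma(B)$ satisfies $E\lambda=O(n\eta)$.

Measure distance in the norm given by the precision matrix of $\gamma$. A displacement of length one changes measurement $i$ by at most $r_i(z_i)$. Every point within distance one of $B'$ therefore lies in $B$. The Gaussian Poincaré inequality, applied to $\min(1,\operatorname{dist}(\cdot,B'))$, gives

$$\gamma(B')\,\gamma(B^c)\le\gamma(B\setminus B').$$

Hence $(1-\lambda)\gamma(B^c)\le\lambda$, and so $\gamma(B^c)\le2\lambda$. Averaging over the pairs, a draw from $\gamma$ has a law within $O(n\eta)$ of $p_\theta$ and lies in $B$ except with probability $O(n\eta)$.

If the $\chi_i$ were untruncated normals, $y^Q$ would have conditional law exactly $\gamma$. Truncation changes this by $O(n\eta)$. When $y^Q\in B$, all its measurements lie inside their windows. It then satisfies the optimality condition of (3), so $y^+=y^Q$. In that case both $y$ and $y^+$ satisfy (8), which gives (9).

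(b) By (7), corresponding measurements $s,t$ of $x,y$ satisfy $|s-t|\le2\sqrt\Delta\,r(s)$. A pair $(z,u)$ satisfying (8) for $s$ with $K/2$ thus satisfies (8) for $t$. On the window, $|\Phi'-Q'|\le CK/r(s)$. By Lemma 3(a), the logarithm of the ratio of the two densities at such a pair is $O(K\sqrt\Delta+\eta)$. The other pairs have probability $O(\eta)$. Summing over the measurements proves the claim. ∎

**Lemma 5.** (a) Let $x^+$ and $y^+$ be the exact minimizers of the programs (3) drawn at $x$ and $y$ with the same inputs. If $y^+$ satisfies (9), then

$$S(x^+,y^+)\le\tfrac1{19}S(x,y).$$

(b) Let $x^+$ be the minimizer, and $\tilde x$ an $\eta$-minimizer, of (3) or of $V_\theta$. Then $S(\tilde x,y)\le6S(x^+,y)+Cn\eta$ for every $y\in\mathcal X$.

**Proof:** For one measurement write $\mathsf s(s,t)=(\Phi'(s)-\Phi'(t))(s-t)$, so that $S$ is the sum of these terms.

(a) Let $s,\sigma,t,\tau$ be the values of one measurement at $x,x^+,y,y^+$, and put

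$$X=-\big(G(\sigma;s)-G(\tau;t)\big)(\sigma-\tau).$$

Subtracting the two optimality conditions and pairing with $x^+-y^+$ gives $S(x^+,y^+)=\sum_iX_i$. It therefore suffices to show that

$$X\le\tfrac1{20}\,\mathsf s(s,t)+\tfrac1{40}\,\mathsf s(\sigma,\tau).\tag{10}$$

By Lemma 3(b), using first monotonicity and then the Lipschitz bound,

$$X\le-\big(G(\tau;s)-G(\tau;t)\big)(\sigma-\tau)\le\tfrac1{40}|\Phi'(s)-\Phi'(t)|\,|\sigma-\tau|.\tag{11}$$

By (9), $|\tau-t|\le100Kr(t)$. By (6), $\Phi''$ varies by at most a factor of two within distance $900Kr(t)$ of $t$. There are three cases.

If $|\sigma-\tau|\le2|s-t|$, then (11) gives $X\le\mathsf s(s,t)/20$.

If $2|s-t|<|\sigma-\tau|\le800Kr(t)$, all four points lie within $900Kr(t)$ of $t$. Hence $|\Phi'(s)-\Phi'(t)|\le|\Phi'(\sigma)-\Phi'(\tau)|$, and (11) gives $X\le\mathsf s(\sigma,\tau)/40$.

Otherwise $|\sigma-\tau|$ exceeds both $2|s-t|$ and $800Kr(t)$. Since $r(s)\le r(t)+\delta|s-t|$,

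$$|\tau-s|+120Kr(s)\le1.1|s-t|+220Kr(t)<|\sigma-\tau|.$$

Thus $\sigma-s$ has the sign of $\sigma-\tau$ and exceeds $120Kr(s)$ in size. By Lemma 3(b), $G(\sigma;s)(\sigma-\tau)\ge0$, and so $X\le4K|\sigma-\tau|/r(t)$. Integrating $\Phi''$ from $\tau$ towards $\sigma$ over a length $800Kr(t)$ gives $|\Phi'(\sigma)-\Phi'(\tau)|\ge400K/r(t)$. Hence $X\le\mathsf s(\sigma,\tau)/100$. This proves (10).

(b) Let $\tilde\sigma,\sigma,t$ be the values of one measurement at $\tilde x,x^+,y$. The objective gap is the sum of the scalar Bregman divergences, and $\widetilde\Phi''\ge\Phi''/2$ almost everywhere. So $D_\Phi(\tilde\sigma,\sigma)\le2\eta$, and (7) gives $|\tilde\sigma-\sigma|\le3\sqrt\eta\,r(\sigma)$.

If $|t-\sigma|\le3\sqrt\eta\,r(\sigma)$, then $\mathsf s(\tilde\sigma,t)\le C\eta$. Otherwise $|\tilde\sigma-t|\le2|\sigma-t|$ and, by (6), $|\Phi'(\tilde\sigma)-\Phi'(t)|\le3|\Phi'(\sigma)-\Phi'(t)|$. Summing over the measurements finishes the proof. ∎

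## 4. Conclusion

For analytic self-concordant losses of arbitrary linear measurements, a sample from a cold start costs only polylogarithmically many convex programs. The near constancy of the Hessian assumed in [1] is produced here by conditioning, and the inner loop finds the point at which to evaluate the scaling.

The bound counts convex programs rather than gradient evaluations, and we have not analyzed bit complexity. Assumption (A2) excludes losses which are only finitely smooth. It also excludes the uniform density on a polytope, since $M^2=4/\beta$ diverges as the exponent $\beta$ of a barrier tends to zero. We do not know whether a polylogarithmic reduction holds in that limit.
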